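# Steiner Trees and Lower Bounds within a Factor 11/6 + ε in Deterministic Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fast upper and lower bounds for the Steiner problem in undirected networks with $n$ vertices and $e$ edges of positive weight. The known bounds based on Voronoi regions take time $O(e+n\log n)$ and can miss the optimum by a factor of 2. For every fixed $\varepsilon>0$, we compute deterministically a Steiner tree and a lower bound within a factor $11/6+\varepsilon$ of each other. The time is $O(e)$ for integer weights on a word RAM, and $O(e+n\log n)$ for real weights with unit-cost arithmetic and rounding. The same run gives, for every vertex, a lower bound of the same quality for the Steiner trees containing that vertex. The main tool is a shortest path search on a budget, which either finds many improvements or leaves only constantly many terminals to be considered at each vertex.

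Keywords: Steiner problem; lower bounds; Voronoi regions; approximation; linear time

## 1 Introduction

Given a weighted graph and a set of $r$ terminals, the Steiner problem in networks asks for a cheapest tree containing all terminals. Exact algorithms for this $\mathcal{NP}$-hard problem depend on bounds which are cheap enough to be recomputed often.

Polzin and Vahdati Daneshmand [14] developed a set of such bounds with running time $O(e+n\log n)$. It includes a lower bound from a spanning tree over the Voronoi regions (their Observation 3.8), its extension to trees containing a given vertex (used in their test VR), and a heuristic with ratio 2. These lower bounds can lose a factor of 2. On a path with unit weights in which $r$ terminals alternate with $r-1$ non-terminals, they give $r-1$ and $r$, while the optimum is $2(r-1)$. The factor 2 is also the guarantee of Mehlhorn's algorithm [12] and of the primal-dual bounds in [13]. More general regions give better bounds in practice [15], but we know of no published method with a ratio below 2 in this running time.

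Better ratios are known at a higher cost. Zelikovsky [18] obtained $11/6$ and reduced the time to $O(er+nr^2+n\log n)$ [19]. The ratio achievable in polynomial time has since dropped to $\ln 4+\varepsilon$ [1, 10, 17] and recently to $1.288$ [11]. Byrka, Grandoni and Traub [2] ask for a ratio below 2 in nearly linear time. We show that linear time suffices, for the upper bound and for all the lower bounds together.

Let $opt(X)$ be the least weight of a tree containing the vertex set $X$, and let $\sigma(v)$ be the sum of the distances from $v$ to its two nearest terminals.

**Theorem 1.1** Fix $0<\varepsilon\le 1$. Given a connected undirected network $G=(V,E,c)$ with positive weights and a set $R$ of at least two terminals, one can compute deterministically a Steiner tree $T$, a number $lower$, and the numbers $lower(v):=lower+\frac5{11}\sigma(v)$, such that:

I) $lower\le opt(R)\le c(T)\le(\frac{11}6+\varepsilon)\,lower$;

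II) $lower(v)\le opt(R\cup\{v\})\le(\frac{11}6+\varepsilon)\,lower(v)$ for all $v\in V$.

The time is $O(e)$ in the integer model and $O(e+n\log n)$ in the real model of section 1.2. If no two non-terminals are adjacent, a variant achieves I) with $73/60$ in place of $11/6$ in the same time.

The improvement is in the ratio attainable within these time bounds. We do not reach the best ratios known for polynomial time.

Our algorithm is a local search with the harmonic potential of Traub and Zenklusen [17], which builds on [1, 10]. The ratio $73/60$ also comes from [1, 10]. Three-terminal stars, and their restriction to Voronoi regions, are due to Zelikovsky [18, 19]. Treating a terminal spanning tree scale by scale appears in [4, 11]. Truncated searches were used in [3] to estimate spanning tree weights, and Duin [6] keeps a constant number of terminals at each vertex. What we add is a way of choosing these terminals such that a constant number of linear-time passes suffices.

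Section 2 introduces the potential and derives lower bounds from it. Section 3 describes the search on one scale, and section 4 combines the scales into a local search. Section 5 proves the theorem, and section 6 discusses its limits.

### 1.1 Definitions and Notations

We write $d(v,w)$ for the distance in $G$ and $\rho(v)$ for the distance from $v$ to $R$. We fix a shortest paths forest grown from $R$. The terminal at the root of the tree containing $v$ is $base(v)$, and the path to it is the **Voronoi path** of $v$. The vertices with base $z$ form the **Voronoi region** of $z$.

By $M$ we denote a minimum spanning tree of the complete graph on $R$ with weights $d$. Its weight is at most $2\,opt(R)$. We set $H_m:=\sum_{i=1}^m 1/i$ and $H_0:=0$. Degrees of vertices refer to $G$.

### 1.2 About Running Times in this Paper

The **integer model** is the usual word RAM with multiplication and division, where each weight is an integer fitting into one word. In the **real model**, the RAM also handles real numbers, with comparison, arithmetic and rounding at unit cost. The $O$-notation hides factors depending on $\varepsilon$. We use the following results.

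- Undirected single-source shortest paths and minimum spanning trees take time $O(e)$ in the integer model [16, 8] and $O(e+n\log n)$ in the real model [7]. We call these the **basic computations**.
- Two basic computations and $O(e)$ further steps yield the Voronoi regions and $M$. Each edge of $M$ comes with a shortest path consisting of one edge and two Voronoi paths [12].
- Given a tree on $r$ nodes, any sequence of $N$ find operations and unions along its edges takes time $O(N+r)$ [9].

## 2 Stars and Lower Bounds

### 2.1 Star Systems

A **star** $s$ consists of a **center** $v\in V$, a **hub** $a\in R$, and $m\ge1$ further distinct terminals $y_1,\dots,y_m$, its **leaves**. It has one walk (a **leg**) from $v$ to each of these terminals, of length $\ell_0$ for the hub and $\ell_i$ for $y_i$. Legs may overlap or have length zero. We write $X(s):=\{a,y_1,\dots,y_m\}$. The **cost** of $s$ is $\sum_{i\ge 0}\ell_i$, and its **potential** is
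$$\varphi(s):=H_m\ell_0+\ell_1+\dots+\ell_m .$$

The pairs $\{a,y_i\}$ are the **links** of $s$. The link $\{a,y_i\}$ has weight $\ell_i+\ell_0/m$, so the link weights add up to the cost. Deleting a link removes its leaf and that leaf's leg, and a star without links disappears. Since $H_m-H_{m-i}\ge i/m$, we have:

(†) Deleting a set of links lowers the potential by at least their total weight, measured before the deletion.

A **star system** is a family of stars whose links form a spanning tree on $R$. Costs and potentials of families are defined by summation. The legs of a system connect $R$, so its cost is at least $opt(R)$. A path between two terminals is a star with one leaf, whose potential and link weight both equal its length. In particular, $M$ is a star system.

Let $\Psi_k$ be the least potential of a star system in which every star has at most $k$ leaves.

### 2.2 Using the Potential for Computing Lower Bounds

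The following observation adapts the decomposition into three-terminal components [18] to the potential. It also keeps track of a prescribed vertex.

**Observation 2.1** For every $v\in V$, we have $opt(R\cup\{v\})\ge\frac6{11}\Psi_2+\frac5{11}\sigma(v)$.

**Proof:** Take an optimal tree for $R\cup\{v\}$. Let $T'$ be its minimal subtree containing $R$, and let $v'$ be the vertex at which the path from $v$ reaches $T'$. The tree has weight at least $c(T')+d(v,v')$, and $\sigma(v)\le\sigma(v')+2d(v,v')$. So it suffices to show
$$\Psi_2\le\tfrac{11}6c(T')-\tfrac56\sigma(v').$$

Root $T'$ at $v'$, and represent each terminal by a new leaf attached to it with length zero. Split nodes with more than two children, using edges of length zero, and suppress nodes with one child. The root has at least two children, because $T'$ is minimal and $r\ge2$. We obtain a full binary tree of length $c(T')$ with leaf set $R$.

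For each node $x$, let $z(x)$ be a nearest leaf below $x$, and $h(x)$ its distance from $x$ in the tree. Break ties so that an inner node $x$ with children $x_1,x_2$ has $z(x)\in\{z(x_1),z(x_2)\}$. Give $x$ the link $\{z(x_1),z(x_2)\}$, and let $P(x)\ge2h(x)$ be the length of the tree path between its ends. By induction from the leaves, these links form a spanning tree on $R$.

Let $A$ be the sum of $h(x)$ over all inner nodes except the root. Since $P(\text{root})\ge\sigma(v')$,
$$c(T')+A=\sum_xP(x)\ge\sigma(v')+2A .$$
Hence $A\le c(T')-\sigma(v')$.

Let $x$ be an inner node with parent $x'$. The paths of their links both begin with the path from $z(x)$ to $x$. They can therefore be merged into a star with center $x$, hub $z(x)$ and the same two links. Its potential is $P(x)+P(x')-h(x)/2$.

The inner nodes form a tree of maximum degree at most 3, whose edges can be partitioned into three matchings. In one of them, the values $h(x)$ of the lower ends add up to at least $A/3$. Merge along this matching and keep the other links as paths. This gives
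$$\Psi_2\le c(T')+A-\tfrac16A\le\tfrac{11}6c(T')-\tfrac56\sigma(v'). \qquad □$$

**Observation 2.2** If no two non-terminals are adjacent, then $opt(R)\ge\frac{60}{73}\Psi_{31}$.

**Proof:** Split an optimal tree at its terminals. Each piece is a single edge, or a non-terminal with $m+1\ge 2$ terminal neighbors. In the second case, let the shortest edge be the leg of the hub.

For $m\le31$, the ratio of potential to cost is at most $1+(H_m-1)/(m+1)$. This expression increases from $m$ to $m+1$ exactly when $H_m<2$. So its maximum is $73/60$, attained at $m=4$.

For $m\ge32$, divide the leaves into groups of 16 to 31, each using the same hub. A group of $i$ leaves has potential at most $1+H_i/i\le1+H_{16}/16<73/60$ times the length of its own leaf edges. □

It remains to find quickly a star system of cost at most $(1+\varepsilon)\Psi_k$. Its stars may have more than $k$ leaves.

## 3 Searching for Stars on One Scale

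Fix $k$, and let $J=2^p$ be the smallest power of two with $J\ge32k/\varepsilon$. Both are constants.

Let $S$ be a spanning tree on $R$ with positive weights. The **$\tau$-clusters** are the components formed by its edges of weight at most $\tau$. We assume:

(‡) For every $\tau$, two terminals at distance at most $\tau$ in $G$ lie in the same $\tau$-cluster.

Throughout this section, a **scale** $L>0$ is fixed, and $\eta:=L/J$. By **level** $j$ we mean the threshold $\tau=j\eta$. The number of $\eta$-clusters is denoted by $t_L$.

### 3.1 Clusters and Savings

We maintain a growing set $D$ of **marked** terminals, initially empty. Let $\mathcal P_\tau(D)$ be the partition of $R$ obtained from the $\tau$-clusters by uniting all those which meet $D$. We call its parts **classes**. The partition becomes coarser as $\tau$ or $D$ grows.

For a nonempty set or list $X$ of terminals, let $\nu^D_\tau(X)$ be the number of classes meeting $X$, minus one. We estimate the saving from connecting $X$ by
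$$f_D(X):=\eta\sum_{j=2}^J\nu^D_{j\eta}(X).$$
Since $\nu^D_\tau(X)$ does not increase with $\tau$,
$$f_D(X)\le\int_\eta^L\nu^D_\tau(X)\,d\tau,\qquad \int_0^L\nu^D_\tau(X)\,d\tau\le f_D(X)+2(|X|-1)\eta. \tag{1}$$

**Observation 3.1** Let $X$ be a nonempty list of terminals and $b\in R$.

I) Replacing an entry $x$ by $b$ lowers $f_D(X)$ by at most $d(x,b)$.

II) Some entry can be replaced by $b$ without lowering $f_D(X)$.

**Proof:** A replacement lowers each term $\nu^D_{j\eta}(X)$ by at most one. By (‡), the terms with $j\eta\ge d(x,b)$ do not change. This proves I).

For II), choose an entry $x$ which shares a class with $b$ at the smallest possible threshold. On a level where the class of $b$ meets $X$, it contains $x$, so nothing changes. On every other level, $b$ contributes a new class. □

A star $s$ with $m$ leaves is **profitable** if, for the current $D$,
$$f_D(X(s))\ge\varphi(s)+m\eta/2. \tag{2}$$
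To **accept** $s$ means to add it to a family $K_L$, initially empty, and to mark all of $X(s)$.

### 3.2 Computing Labels

Only a part of the network matters on scale $L$. Let
$$V_L:=\{v\in V\mid\eta<\rho(v)\le L\},\qquad \mu_L:=\sum_{v\in V_L}degree(v).$$
If $V_L$ is empty, nothing is done on this scale.

Otherwise we form a directed network $G_L$. It contains both orientations of each edge inside $V_L$. For each edge $(x,v)$ with $\rho(x)\le\eta$ and $v\in V_L$, it also contains an arc from $base(x)$ to $v$ of length $\rho(x)+c(x,v)$. There are at most $\mu_L$ arcs, and every path represents a walk of the same length in $G$. We write $d_L$ for distances in $G_L$, possibly infinite.

The procedures below handle only the bases of vertices in or adjacent to $V_L$. For now, we assume that the names of the clusters of these $O(\mu_L)$ terminals are given for all levels $j\le J$.

A **label** at $v\in V_L$ is a terminal together with a pointer to a path from it to $v$ in $G_L$, and the length of this path. For a level $j$, a terminal set $Z$ and a positive integer budget $B$, the procedure **SEARCH**$(Z,B)$ works as follows:

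- Run Dijkstra's algorithm from $Z$, rounding each arc length up to a multiple of $\eta/(B+1)$ when it is read. Ignore rounded distances above $(j-2)\eta$.
- When a vertex of $V_L$ is settled, label it with the path found and its unrounded length.
- If the degrees of the vertices labeled by this search now add up to more than $B$, **abort** without scanning the last vertex.

At most $J(B+1)$ keys are possible. With buckets as the priority queue [5], the time is $O(B)$ plus a constant for each arc leaving $Z$. We call a search **complete** if it runs to its end.

**Observation 3.2** A complete search gives every $v\in V_L$ with $d_L(Z,v)\le(j-3)\eta$ a label of length at most $d_L(Z,v)+\eta$.

**Proof:** Let $v_1,\dots,v_h=v$ be the vertices of $V_L$ on a shortest path from $Z$ to $v$. For $i\le\min\{h,B+1\}$, the rounded distance of $v_i$ is at most $d_L(Z,v)+\eta\le(j-2)\eta$, so $v_i$ is labeled. A complete search labels at most $B$ vertices. Hence $h\le B$, and the estimate applies to $v$. □

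If many searches reach one vertex, they form a profitable star. If they do not, few of them can exceed the budget. The procedure **LABEL** exploits this. It performs the following steps for $j=3,\dots,J$.

- Let $t$ be the number of clusters of level $j$ with an outgoing arc, and skip the level if $t=0$. Set $B:=\lceil J^5\mu_L/t\rceil$.
- Consider these clusters one at a time, and run SEARCH$(Z,B)$ for each cluster $Z$ that does not meet $D$. As soon as a vertex carries $J^2+1$ labels of level $j$, interrupt the current search. Accept the star formed by these labels, with any of their terminals as hub. Then erase all labels of level $j$ belonging to the $J^2+1$ clusters involved.
- Afterwards, call a cluster **heavy** if its search was aborted and its labels have not been erased. Mark one terminal with an outgoing arc in each heavy cluster.
- Let $U$ be the union of the clusters of level $j$ which now meet $D$. Run SEARCH$(U,\mu_L)$ without interruptions. This search is complete.

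**Observation 3.3** LABEL takes time $O(\mu_L)$ and leaves $O(1)$ labels at each vertex. Moreover:

I) Every accepted star is profitable when it is accepted.

II) There are at most $t_L/J^2$ heavy clusters on all levels together.

III) Let $3\le j\le J$, $y\in R$ and $v\in V_L$ with $d_L(y,v)\le(j-3)\eta$. Then $v$ has a label of length at most $d_L(y,v)+\eta$ whose terminal lies in the class of $y$ in $\mathcal P_{j\eta}(D)$.

**Proof:** Consider one level. Each arc leaving a terminal is used in at most two searches, and $t\le\mu_L$. So the time is $O(\mu_L+tB)=O(\mu_L)$, where erasing a label is charged to its creation. Each vertex has at most $J^2$ labels of this level before the last search, and gains at most one more in it.

I) During the second step, all labels of level $j$ belong to clusters which do not meet $D$. The $J^2+1$ terminals of the star therefore lie in different classes on level $j$ and below. Hence $f_D(X(s))\ge J^2(j-1)\eta$. Each leg has length at most $(j-2)\eta$, so
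$$\varphi(s)\le J^2(j-2)\eta+H_{J^2}\,J\eta .$$
Since $J\ge32$, we have $H_{J^2}\le1+2\ln J\le J/2$. This gives (2).

II) Before the last search, weight each label of level $j$ by the degree of its vertex. The total weight is at most $J^2\mu_L$, and each heavy cluster contributes more than $B$. So this level has at most $J^2\mu_L/B\le t/J^3\le t_L/J^3$ heavy clusters. There are fewer than $J$ levels.

III) The cluster of $y$ has an outgoing arc. Either it is contained in $U$, or its search was complete and its labels were kept. Apply Observation 3.2 to $U$ or to this cluster. Each of these sets lies within one class, and this remains true when $D$ grows. □

### 3.3 Testing the Remaining Stars

After LABEL, we run the procedure **TEST**. At each $v\in V_L$, it considers once every choice of between 1 and $k$ labels, from any levels, whose terminals are distinct and differ from $base(v)$. These labels give the leaves and their legs for a star with center $v$. The hub is $base(v)$, with the Voronoi path as its leg. The star is accepted if it is profitable.

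We keep a flag for each cluster meeting $D$, so each test takes constant time. The total time is $O(\mu_L)$.

Let $D_L$ be the final set of marked terminals, and let $\lambda_L$ be the number of links in $K_L$. A star with $m$ links marks at most $2m$ terminals. Together with Observation 3.3 II), this gives
$$|D_L|\le2\lambda_L+t_L/J^2. \tag{3}$$

Although few stars have been tested, we can now bound the saving of every small star on this scale.

**Observation 3.4** Every star $s$ with at most $k$ leaves and $\varphi(s)\le L$ satisfies
$$f_{D_L}(X(s))\le\varphi(s)+4k\eta .$$

**Proof:** Write $f:=f_{D_L}$; classes also refer to $D_L$. Suppose that $s$ violates the inequality. Let it have center $v$, hub $a$ and $m$ leaves, and set $b:=base(v)$. We may assume that all legs are shortest paths. We transform $s$ into a star examined by TEST.

*1) Moving the hub to $b$.* By Observation 3.1 II), some $x\in X(s)$ can be replaced by $b$ without lowering $f$. If $b\in X(s)$, take $x=b$. With $b$ as the hub, the potential becomes
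$$(H_m-1)\rho(v)+\rho(v)+\sum_{y\in X(s)\setminus\{x\}}d(v,y)\le(H_m-1)d(v,a)+\sum_{y\in X(s)}d(v,y)=\varphi(s).$$
So we may assume $a=b$.

If $\rho(v)\le\eta$, replace all leaves by $b$. Since $f(\{b\})=0$, Observation 3.1 I) gives $f(X(s))\le\sum_y d(y,b)\le\varphi(s)+k\eta$, a contradiction. As $\rho(v)\le\varphi(s)\le L$, we conclude that $v\in V_L$.

*2) Moving the legs into $G_L$.* For a leaf $y$, every vertex on its leg has $\rho$-value at most $L$. Starting from $v$, let $x$ be the first vertex on this leg with $\rho(x)\le\eta$, and set $y':=base(x)$. Then
$$d_L(y',v)+d(y,y')\le(d(v,x)+\eta)+(d(x,y)+\eta)=d(v,y)+2\eta. \tag{4}$$
For $Y\subseteq R\setminus\{b\}$, define
$$\gamma(Y):=f(\{b\}\cup Y)-H_{|Y|}\rho(v)-\sum_{y\in Y}\bigl(d_L(y,v)+2\eta\bigr).$$
Let $Y'$ be the set of those terminals $y'$ which differ from $b$. Then $|Y'|\le m$, and Observation 3.1 I) and (4) give
$$\gamma(Y')\ge f(X(s))-\varphi(s)-4k\eta>0 .$$

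*3) Bounding the legs.* Choose $Y$ with $|Y|\le k$ maximizing $\gamma$, and put $X:=\{b\}\cup Y$. Since $\gamma(\emptyset)=0$, the set $Y$ is nonempty. For $y\in Y$, the inequality $\gamma(Y)\ge\gamma(Y\setminus\{y\})$ implies
$$f(X)-f(X\setminus\{y\})\ge d_L(y,v)+2\eta .$$
The left side is $\eta$ times the number of levels in $\{2,\dots,J\}$ on which $y$ is the only member of $X$ in its class. The partitions are nested, so these levels are $2,\dots,j_y$ for some $j_y$. The left side thus equals $(j_y-1)\eta$, and $d_L(y,v)\le(j_y-3)\eta$. In particular, $j_y\ge3$.

*4) Passing to labels.* By Observation 3.3 III), $v$ has a label of length at most $d_L(y,v)+\eta$ whose terminal $z_y$ shares the class of $y$ on level $j_y$. Replace $y$ by $z_y$. On levels $j\ge j_y$, the class stays the same. On lower levels, the class of $z_y$ lies within the class of $y$ on level $j_y$, so $z_y$ is alone in it, as $y$ was. Therefore $f(X)$ and the numbers $j_y$ of the other leaves are unchanged, and the members of $X$ remain distinct.

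After doing this for all $y\in Y$ in turn, we have a star $s^*$ examined by TEST, with
$$f(X(s^*))-\varphi(s^*)\ge\gamma(Y)+|Y|\eta>|Y|\eta .$$
When $s^*$ was examined, the marked set $D$ was contained in $D_L$, so $f_D\ge f$. Thus $s^*$ was profitable and was accepted. But then $X(s^*)\subseteq D_L$ and $f(X(s^*))=0$, a contradiction. □

## 4 Upper Bounds

### 4.1 Combination of the Scales

Let $W$ be the weight of $S$. For a family $K$ of stars, let $S+K$ be a minimum spanning tree of the multigraph consisting of $S$ and the links of $K$, where these links are given weight zero. We denote its weight by $W_K$. The next observation says that either a large improvement is found, or $W$ is not much larger than $\Psi_k$.

**Observation 4.1** Given the Voronoi regions and a tree $S$ satisfying (‡), one can compute in time $O(e)$ a family $K$ of stars and a number $g\ge0$ with
$$W_K+\varphi(K)\le W-g, \tag{5}$$
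$$W\le\Bigl(1+\frac{12k}J\Bigr)\Psi_k+\frac{4W}J+4J^2g. \tag{6}$$

**Proof:** As scales, take all powers of two $L$ with $W/(2Jr)<L<2W$. The smallest, $L_{\min}$, is at most $W/(Jr)$, and the largest is at least $W$. Run LABEL and TEST on each scale separately.

Group the scales by $\log_2L$ modulo $p$. Choose the group maximizing $\sum_L\lambda_LL/(2J)$. Let $g$ be this maximum, and let $K$ be the union of the families $K_L$ in the group. Summing over all scales, we have
$$\sum_L\lambda_LL\le2Jp\,g\le2J^2g. \tag{7}$$

*Running time.* Each vertex lies in at most $p$ sets $V_L$, so $\sum_L\mu_L=O(e)$. Every threshold $j\eta$ is an integer multiple of $L_{\min}/J$, with a multiplier below $4J^2r$. Round the weights of $S$ and the values $\rho(v)<2W$ up to this unit. This preserves the property of being at most a threshold, and allows us to sort by buckets.

The sorted vertices yield all sets $V_L$. For the cluster names assumed in section 3.2, there are $O(e)$ queries. We sort them by threshold and answer them while uniting along the edges of $S$ in sorted order. By [9], this takes time $O(e)$.

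*Proof of (5).* The weight of a minimum spanning tree is $\int_0^\infty(\kappa_\tau-1)\,d\tau$, where $\kappa_\tau$ is the number of components formed by the edges of weight at most $\tau$. So $W-W_K$ is the integral of the decrease in $\kappa_\tau$ caused by the links of $K$.

Fix a scale $L$ in the chosen group, and add the stars of $K_L$ to the $\tau$-clusters in their order of acceptance. Let $D(s)$ be the marked set just before $s$ was accepted. It contains the terminals of all earlier stars, so the current components refine $\mathcal P_\tau(D(s))$. Adding $s$ therefore removes at least $\nu_\tau^{D(s)}(X(s))$ components.

By (1) and (2), the interval $(L/J,L]$ contributes at least $\varphi(K_L)+\lambda_LL/(2J)$ to $W-W_K$. These intervals are disjoint within a group, because $J=2^p$. This proves (5).

*Proof of (6).* We may assume $\Psi_k\le W$. An edge of $S$ with weight $w$ is counted in $t_L-1$ only if $L<Jw$, and these scales add up to at most $2Jw$. All scales add up to less than $4W$. Hence $\sum_LLt_L\le2JW+4W\le3JW$, and (3) and (7) give
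$$\sum_LL\,|D_L|\le4J^2g+3W/J .$$
Let $D^\tau:=\bigcup_{L\ge\tau}D_L$. Uniting the clusters which meet $D^\tau$ reduces their number by at most $|D^\tau|$. So
$$\int_0^\infty\bigl(|\mathcal P_\tau(D^\tau)|-1\bigr)\,d\tau\ge W-4J^2g-3W/J. \tag{8}$$

Now take a star system attaining $\Psi_k$. Its links connect the classes of any partition of $R$. The left side of (8) is therefore at most the sum, over its stars, of
$$I(s):=\int_0^\infty\nu_\tau^{D^\tau}(X(s))\,d\tau .$$
Any two terminals of $s$ have distance at most $\varphi(s)$. By (‡), the integrand vanishes for $\tau\ge\varphi(s)$. There are two cases.

I) $\varphi(s)\le L_{\min}$: If $s$ has $m$ links, then $I(s)\le mL_{\min}$. The system has $r-1$ links, so all these stars contribute at most $W/J$.

II) $\varphi(s)>L_{\min}$: Since $\varphi(s)\le W$, there is a scale with $L/2<\varphi(s)\le L$. For $\tau\le L$, we have $D^\tau\supseteq D_L$. By (1) and Observation 3.4,
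$$I(s)\le f_{D_L}(X(s))+2kL/J\le\varphi(s)+6kL/J\le(1+12k/J)\,\varphi(s).$$

Summing over the stars and comparing with (8) gives (6). □

### 4.2 Local Search

The algorithm **IMPROVE** starts with the star system $\mathcal F:=M$ and repeats the following round.

- Let $C$ be the cost of $\mathcal F$. Compute a minimum spanning tree $S$ of the multigraph consisting of the weighted links of $\mathcal F$ and a fresh copy of $M$. Let $W\le C$ be its weight.
- Compute $K$ and $g$ by Observation 4.1.
- If $C-W+g\le C/(4J^3)$, return $\mathcal F$.
- Otherwise take all stars of $\mathcal F$, of the copy of $M$, and of $K$. Delete every link which is not in $S+K$, and let $\mathcal F$ be the resulting system.

**Observation 4.2** IMPROVE stops after $O(1)$ rounds and returns a star system of cost $C\le(1+\varepsilon)\Psi_k$.

**Proof:** Two terminals at distance at most $\tau$ are joined in $M$ by edges of weight at most $\tau$. Since $S$ is a minimum spanning tree of a multigraph containing $M$, the same holds in $S$. Thus (‡) is satisfied in every round.

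Consider a round which changes $\mathcal F$. By (†), the remaining parts of the old stars have potential at most $\varphi(\mathcal F)-C$ plus the old weights of their retained links. The retained stars of $M$ have potential equal to their weight. The retained links of these two kinds together have weight $W_K$. The remaining parts of $K$ have potential at most $\varphi(K)$. By (5), the new potential is at most
$$\varphi(\mathcal F)-C+W_K+\varphi(K)\le\varphi(\mathcal F)-(C-W+g).$$
The decrease exceeds $C/(4J^3)\ge opt(R)/(4J^3)$. The initial potential is at most $2\,opt(R)$, so there are at most $8J^3$ such rounds.

In the last round, (6) and $W\le C$ give
$$C\le\Bigl(1+\frac{12k}J\Bigr)\Psi_k+\frac{4C}J+4J^2(C-W+g)\le\Bigl(1+\frac{12k}J\Bigr)\Psi_k+\frac{5C}J .$$
Since $J\ge32k/\varepsilon$, it follows that
$$C\le\Bigl(1+\frac{12k+5}{J-5}\Bigr)\Psi_k\le(1+\varepsilon)\Psi_k. \qquad □$$

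## 5 The Complete Algorithm

We now put the components together.

**Proof of Theorem 1.1:** Run IMPROVE with $k=2$ and accuracy $6\varepsilon/11$, and set $lower:=C/(\frac{11}6+\varepsilon)$. Observation 4.2 gives $lower\le\frac6{11}\Psi_2$. Let $T$ be a spanning tree of the union of all legs of the returned system. Then $c(T)\le C$.

By Observation 2.1, $lower(v)\le opt(R\cup\{v\})$ for every $v$. Taking $v\in R$ gives $lower\le opt(R)$, which proves I). Adding the Voronoi path of $v$ to $T$ gives
$$opt(R\cup\{v\})\le C+\rho(v)\le(\tfrac{11}6+\varepsilon)\,lower+\tfrac12\sigma(v)\le(\tfrac{11}6+\varepsilon)\,lower(v),$$
which proves II).

If no two non-terminals are adjacent, use $k=31$, accuracy $60\varepsilon/73$ and $lower:=C/(\frac{73}{60}+\varepsilon)$, and apply Observation 2.2.

We turn to the running time. Each round takes two basic computations and $O(e)$ further steps. No star has more than $J^2$ leaves. In the integer model, all link weights therefore become integers after multiplication by the constant $(J^2)!$, and every number used is a fraction occupying $O(1)$ words.

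The legs are kept as pointers into the Voronoi forest and the forests built by SEARCH, whose total size is $O(e)$. Each leg consists of a constant number of single edges and paths to roots of these forests. To obtain their union, we follow each such path until it reaches a root or an already visited node of its forest. So $T$ is found in time $O(e)$.

It remains to compute $\sigma$. Keep only the edges inside Voronoi regions, and add a new source. For each edge between two regions, taken in both orientations $(x,x')$, join the source to $x$ with weight $c(x,x')+\rho(x')$. A path from $v$ to a terminal other than $base(v)$ first leaves the region of $v$ through such an edge, and then has length at least $\rho(x')$ left. Conversely, $base(x')\neq base(v)$ for every such edge. Hence the distance from the source to $v$ is $\sigma(v)-\rho(v)$, and one more basic computation suffices.

Altogether we use $O(1)$ basic computations and $O(e)$ further steps. □

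As in the test VR of [14], a non-terminal $v$ can be eliminated whenever $lower(v)$ exceeds a known upper bound.

## 6 Concluding Remarks

The factor 2 is not forced by the time bound $O(e+n\log n)$, either for Steiner trees or for the lower bounds used in reduction tests. Our guarantee concerns the worst case. On a particular instance the bounds of [14] may be larger, so one should take the maximum. The constants in our running time are large, and we have not implemented the algorithm.

The analyses leading to $\ln4+\varepsilon$ and below use components with many branching vertices. Observation 3.4 does not extend to them directly, because a terminal of such a component can be useful far outside the radius searched from its cluster. We do not know whether these ratios can be reached in linear time.
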